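\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lem}[tm]{Lemma}
\newtheorem{ko}[tm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[tm]{Remark}
\newtheorem{ex}[tm]{Example}

\newcommand{\wtd}{\widetilde}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pw}{\prec_{\mathrm w}}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\RelGap}{RelGap}


\begin{document}
\title{The Largest Rotation of Extreme Eigenspaces of Perturbed Positive Definite Matrix Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(H,M)$ be a pair of positive definite matrices, and consider all positive definite pairs
$(\wtd H,\wtd M)$ for which $H^{-1}\wtd H$ and $M^{-1}\wtd M$ have prescribed eigenvalues.
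If these perturbations cannot close the gap after the $k$-th eigenvalue, we find in closed form
the maximum of $\|\sin\Theta_M\|$ for the eigenspace of the $k$ smallest eigenvalues, in every
unitarily invariant norm. If they can close it, a rotation by a right angle is possible.
Under the same gap condition we find the maximum of $\|\tan\Theta\|$ for this eigenspace and
for the complementary one in every scalar product $\sigma H+\tau M$, $\sigma,\tau\ge0$.
One perturbation attains all of these maxima.
\end{abstract}
\maketitle

\section{Introduction and motivation}

We ask how far a spectral subspace of a pair $(H,M)$ of Hermitian positive definite matrices can
turn when the pair is replaced by another such pair $(\wtd H,\wtd M)=(H+\delta H,M+\delta M)$.
Grubi\v{s}i\'c, Truhar and Veseli\'c proposed to measure this rotation in the scalar product
$x^*My$. Their main theorem \cite[Theorem 3.4]{GTV} is the estimate
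\begin{equation}\label{eq:GTV}
\|\sin\Theta_M(\cX_1,\wtd\cX_1)\|\le\frac{\Psi_H}{\RelGap}
+\sqrt{\frac{1-\eta_M}{1-2\eta_M}}\;\frac{\Psi_M}{\RelGap_\infty}
\end{equation}
for a unitarily invariant norm $\|\cdot\|$, where
\[
\Psi_N=\|N^{-1/2}\delta N\wtd N^{-1/2}\|,\qquad
\eta_N=\|N^{-1/2}\delta N N^{-1/2}\|_2,\qquad N\in\{H,M\}.
\]
It requires $\eta_M<1/2$ and a spectral dichotomy: the two groups of eigenvalues lie on opposite
sides of a point. The gaps are
$\RelGap=\min|\lambda-\hat\lambda|/(\lambda\hat\lambda)^{1/2}$ and
$\RelGap_\infty=\min|\hat\lambda-\tilde\lambda|/\max\{\hat\lambda,\tilde\lambda\}$, the latter being
the best choice from a family of gaps. Here $\lambda,\hat\lambda,\tilde\lambda$ are eigenvalues of
$(H,M)$, $(\wtd H,M)$, $(\wtd H,\wtd M)$, and each minimum compares eigenvalues from opposite groups.

The estimate descends from the theorems of Davis and Kahan \cite{DK} and their relative versions
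\cite{Li,GV}. It was later extended to indefinite $H$ in \cite{GTM}, and complemented by double
angle theorems \cite{GMT} and by $\tan\Theta$ theorems \cite{MTK}. Regular Hermitian pairs are treated,
in the Euclidean scalar product, in \cite{BLMT}. For a single operator and off-diagonal
perturbations, a relative $\tan2\Theta$ theorem which is sharp in the operator norm is proved in
\cite{GKMV}.

As is stressed in \cite{GTV}, calling such a bound sharp usually means only that some example
attains it. We prove a bound which is attained for \emph{every} pair $(H,M)$, \emph{every}
admissible size of the two perturbations and \emph{every} unitarily invariant norm.
Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $(H,M)$, and let $\cX_1$ and $\wtd\cX_1$
belong to the $k$ smallest eigenvalues of the two pairs. Prescribe the eigenvalues
$h_1\ge\dots\ge h_n>0$ of $H^{-1}\wtd H$ and $m_1\ge\dots\ge m_n>0$ of $M^{-1}\wtd M$. They determine
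$\eta_H$, $\eta_M$ and, for all norms, $\Psi_H$, $\Psi_M$. If
\begin{equation}\label{eq:gap}
\frac{h_1}{h_n}\cdot\frac{m_1}{m_n}<\frac{\lambda_{k+1}}{\lambda_k},
\end{equation}
then Theorem \ref{tm:main} gives
\begin{equation}\label{eq:intro}
\max_{\wtd H,\wtd M}\|\sin\Theta_M(\cX_1,\wtd\cX_1)\|=\|\diag(\sin\vartheta_j)\|,\qquad
\tan\vartheta_j=\frac{2u_j}{1+\sqrt{1-4u_jv_j}},
\end{equation}
with the explicit numbers $u_j,v_j$ from \eqref{eq:uv}. If \eqref{eq:gap} fails, the largest angle
can be $\pi/2$.

Thus no estimate which uses only these data can improve on \eqref{eq:intro}. In contrast to
\eqref{eq:GTV}, it involves no eigenvalue of a perturbed or an intermediate pair, and it does not
require $\eta_M<1/2$. Moreover, $\vartheta_j$ depends on its own gap, the one between
$\lambda_{k+1-j}$ and $\lambda_{k+j}$. The gain from this can grow without bound with the dimension
(Example \ref{ex:string}). To our knowledge the maximum in \eqref{eq:intro} has not been determined
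before.

For tangents we solve the same extremal problem in all scalar products $\sigma H+\tau M$ with
$\sigma,\tau\ge0$, at both ends of the spectrum. This gives a worst-case answer to the question
about the best energy norm which was left open in \cite[Remark 4.1]{GTV}. When \eqref{eq:gap} is
not available but a dichotomy involving the perturbed eigenvalues is known, the simpler Theorem
\ref{tm:mixed} improves \eqref{eq:GTV} directly. We do not treat indefinite $H$, and for interior
clusters of eigenvalues we obtain only an upper bound.

Several ideas are borrowed. Estimating the off-diagonal block of the perturbed projection is the
idea behind the $\sin2\Theta$ theorem of \cite{DK}, and structured Sylvester equations are the main
tool of \cite{Li,GTV}. Lemma \ref{lem:wiel} is a form of the Wielandt and
Bloomfield--Watson--Knott inequalities, see \cite{Ando,LM}. The function $2/(1+\sqrt{1-4z})$ is
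familiar from Stewart's analysis of invariant subspaces \cite{Stewart}, and majorization by a vector
of spreads has been used for Ritz values in \cite{KA}. What is new is the way the two perturbations are
handled together. They enter only through the departure of one oblique projection from
selfadjointness in two scalar products, and the angles can be recovered from this information
without loss.

\section{Notation and the general setting}

Throughout, $H,M,\wtd H,\wtd M\in\C^{n\times n}$ are Hermitian positive definite, $1\le k<n$ and
$\ell=\min\{k,n-k\}$. We write $\|\cdot\|_2$ for the spectral norm.

\subsection{Spectral decompositions and block notation}
Choose $X$ and $\wtd X$ with
\[
X^*HX=\Lambda,\quad X^*MX=I,\qquad \wtd X^*\wtd H\wtd X=\wtd\Lambda,\quad \wtd X^*\wtd M\wtd X=I,
\]
where $\Lambda=\diag(\lambda_i)$ and $\wtd\Lambda=\diag(\tilde\lambda_i)$. Except in Section
\ref{sec:mixed}, the eigenvalues are listed in nondecreasing order. Write $X=[X_1\ X_2]$, where $X_1$
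has $k$ columns, $\Lambda=\Lambda_1\oplus\Lambda_2$ and $\cX_i=\Ran X_i$, and likewise for the
perturbed pair. The blocks of an $n\times n$ matrix $Z$ in the partition $n=k+(n-k)$ are $Z_{ij}$.

All the data and angles below are invariant under a simultaneous congruence of the four matrices.
We therefore assume from now on that
\begin{equation}\label{eq:normal}
X=I,\qquad M=I,\qquad H=\Lambda .
\end{equation}

Let $\cK$ be the cone of nonnegative nonincreasing vectors in $\R^\ell$. Products, quotients and
functions of vectors are taken entrywise. We write $x\pw y$ if
$\sum_{j\le i}x_j\le\sum_{j\le i}y_j$ for all $i\le\ell$, and $s(Z)\in\cK$ is the vector of the $\ell$
largest singular values of $Z$. We use the following classical facts \cite[Chapters II--IV]{Bhatia}.
For $x,y\in\cK$, the relation $x\pw y$ is preserved by increasing convex functions, and it is
equivalent to $\|\diag x\|\le\|\diag y\|$ for all unitarily invariant norms. Fan's inequality states
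that $s(A+B)\pw s(A)+s(B)$. Horn's inequality states that
$\prod_{j\le i}s_j(AB)\le\prod_{j\le i}s_j(A)s_j(B)$, and it implies $s(AB)\pw s(A)s(B)$.

\begin{lem}\label{lem:calc}
Let $s(A)\pw x$ and $s(B)\pw y$ with $x,y\in\cK$. Whenever the sizes match,
$s(A+B)\pw x+y$ and $s(AB)\pw xy$. If $A$ is square and $f$ is a power series with nonnegative
coefficients which converges at $x_1$, then $s(f(A))\pw f(x)$. The vectors $x+y$, $xy$ and $f(x)$ lie
in $\cK$.
\end{lem}

\begin{proof}
Summation by parts shows that multiplication by a vector from $\cK$ preserves $\pw$. Hence
$s(AB)\pw s(A)s(B)\pw x\,s(B)\pw xy$. The claim on sums is Fan's inequality. Together these give the
claim for the partial sums of $f$, and we may pass to the limit because $\|A\|_2\le x_1$.
\end{proof}

\subsection{Measuring the perturbations and the gaps}
Let $h_i$ and $m_i$ be as in the introduction. For $j=1,\dots,\ell$ put $j'=n+1-j$ and
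\begin{equation}\label{eq:pqr}
p_j=\frac{m_j-m_{j'}}{2\sqrt{m_jm_{j'}}},\qquad
q_j=\frac{h_j-h_{j'}}{2\sqrt{h_jh_{j'}}},\qquad
r_j=\sqrt{\frac{\lambda_{k+1-j}}{\lambda_{k+j}}}.
\end{equation}
Note that $p_j=\sinh(\frac12\log(m_j/m_{j'}))$, and similarly for $q_j$. Thus $p,q,r\in\cK$. Like the
eigenspaces, $p$ and $q$ do not change when $\wtd M$ or $\wtd H$ is multiplied by a positive
number. If $\lambda_k<\lambda_{k+1}$, we set
\begin{equation}\label{eq:uv}
u=\frac{rq+r^2p}{1-r^2},\qquad v=\frac{rq+p}{1-r^2}.
\end{equation}
The vectors $u$, $u/r$ and $v$ lie in $\cK$. We also need the series
\[
C(z)=\frac{2}{1+\sqrt{1-4z}}=\sum_{i\ge0}\frac1{i+1}\binom{2i}{i}z^i,\qquad |z|<\tfrac14,
\]
which satisfies $C=1+zC^2$, that is, $1/C=1-zC$.

\begin{lem}\label{lem:scalar}
Assume \eqref{eq:gap}. Then $\lambda_k<\lambda_{k+1}$, $\tilde\lambda_k<\tilde\lambda_{k+1}$ and
$4u_1v_1<1$. The vector $w:=C(uv)$ has entries in $[1,2)$, and
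\begin{equation}\label{eq:ident}
v-u=p,\qquad u/r-rv=q,\qquad 1+uvw^2=w.
\end{equation}
\end{lem}

\begin{proof}
The left side of \eqref{eq:gap} is at least $1$. The minimax principle gives
\begin{equation}\label{eq:minimax}
\tilde\lambda_k\le\lambda_kh_1/m_n<\lambda_{k+1}h_n/m_1\le\tilde\lambda_{k+1}.
\end{equation}
Write $p_1=\sinh a$, $q_1=\sinh b$ and $r_1=e^{-c}$. Then \eqref{eq:gap} reads $a+b<c$, and
\begin{align*}
(1-4u_1v_1)\sinh^2c&=\sinh^2c-p_1^2-q_1^2-2p_1q_1\cosh c\\
&=(\cosh c-p_1q_1)^2-\cosh^2a\cosh^2b\\
&=\big(\cosh c-\cosh(a+b)\big)\big(\cosh c+\cosh(a-b)\big)>0 .
\end{align*}
The remaining claims follow from the definitions.
\end{proof}

\subsection{Subspaces and projections in different scalar products}
Let $G$ be positive definite and let $\mathcal U,\mathcal V$ be subspaces, both of dimension $k$ or
both of dimension $n-k$. Their canonical angles in the scalar product $x^*Gy$ are the Euclidean
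canonical angles between $G^{1/2}\mathcal U$ and $G^{1/2}\mathcal V$. At most $\ell$ of them are
nonzero. We collect the $\ell$ largest in $\theta_G(\mathcal U,\mathcal V)\in\cK$ and put
$\Theta_G=\diag\theta_G$. If the $k$ columns of
$\left[\begin{smallmatrix}V_1\\V_2\end{smallmatrix}\right]$ are a basis of $\mathcal V$, then under
\eqref{eq:normal}
\begin{equation}\label{eq:angles}
\sin\theta_I(\cX_1,\mathcal V)=s\big(V_2(V_1^*V_1+V_2^*V_2)^{-1/2}\big),\qquad
\tan\theta_I(\cX_1,\mathcal V)=s(V_2V_1^{-1}),
\end{equation}
the latter if $V_1$ is invertible.

By an \emph{energy matrix} we mean $G=\sigma H+\tau M$ with $\sigma,\tau\ge0$ not both zero. Under
\eqref{eq:normal} it is a diagonal matrix $G_1\oplus G_2$. We associate with it the vector
\[
\gamma_j=\Big(\frac{\sigma\lambda_{k+j}+\tau}{\sigma\lambda_{k+1-j}+\tau}\Big)^{1/2},
\qquad j=1,\dots,\ell .
\]
So $\gamma=1$ for $G=M$ and $\gamma=1/r$ for $G=H$. Since $\sigma\lambda+\tau$ is nondecreasing in
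$\lambda$ and $(\sigma\lambda+\tau)/\lambda$ is nonincreasing, we have
\begin{equation}\label{eq:gamma}
s(G_2^{-1/2})\,s(G_1^{1/2})=1/\gamma,\qquad
s\big((G_2\Lambda_2^{-1})^{1/2}\big)\,s\big((\Lambda_1G_1^{-1})^{1/2}\big)=\gamma r .
\end{equation}
In particular $v/\gamma$ and $\gamma u=(\gamma r)(u/r)$ lie in $\cK$.

For a projection $P=P^2$ and a positive definite $N$ we write $P_N=N^{1/2}PN^{-1/2}$. This matrix is
Hermitian exactly when the range and the kernel of $P$ are $N$-orthogonal. The next lemma bounds the
loss of this property under a change of the scalar product.

\begin{lem}\label{lem:wiel}
Let $N,\wtd N$ be positive definite, and let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of
$N^{-1}\wtd N$. If the range and the kernel of a projection $P$ are $\wtd N$-orthogonal, then
\[
s\big((P_N-P_N^*)_{21}\big)\pw\Big(\frac{\nu_j-\nu_{j'}}{2\sqrt{\nu_j\nu_{j'}}}\Big)_{j=1}^{\ell}.
\]
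\end{lem}

\begin{proof}
Let $J=2P_N-I$ have the polar decomposition $J=Ve^T$, with $V$ unitary and $T$ Hermitian. Since
$J=J^{-1}=V^*(Ve^{-T}V^*)$, uniqueness of the polar decomposition gives $V=V^*$ and $VTV=-T$. So the
eigenvalues $t_1\ge\dots\ge t_n$ of $T$ are symmetric about $0$, the vector $t=(t_1,\dots,t_\ell)$
lies in $\cK$, and
\[
\Delta:=P_N-P_N^*=\tfrac12(J-J^*)=V\sinh T .
\]
Hence the $2\ell$ largest singular values of $\Delta$ are the entries of $\sinh t$, each taken twice.
Let $J_0=I_k\oplus(-I_{n-k})$. The $2\ell$ largest singular values of
$\frac12(\Delta-J_0\Delta J_0)$ are the entries of $s(\Delta_{21})$, each taken twice. Fan's
inequality for the sums of the $2i$ largest singular values gives $s(\Delta_{21})\pw\sinh t$.

On the other hand $J=S^{-1}US$, where $S=\wtd N^{1/2}N^{-1/2}$ has the singular values
$\sqrt{\nu_i}$, and $U=2P_{\wtd N}-I$ is a Hermitian involution, hence unitary. Horn's inequality
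gives $t=\log s(J)\pw(\frac12\log(\nu_j/\nu_{j'}))_j$. It remains to apply $\sinh$, which is
increasing and convex on $[0,\infty)$.
\end{proof}

\section{The main result}

From now on $P$ is the projection onto $\wtd\cX_1$ along $\wtd\cX_2$. These two subspaces are
orthogonal with respect to both $\wtd H$ and $\wtd M$. The proof is prepared in two steps.
\begin{enumerate}
\item The off-diagonal blocks of $P$ solve a linear system whose right-hand sides are controlled by
Lemma \ref{lem:wiel}.
\item The equation $P^2=P$ expresses the diagonal blocks through the off-diagonal ones by power
series with nonnegative coefficients.
\end{enumerate}
We then combine the steps by Lemma \ref{lem:calc} and construct a perturbation which gives equality.

\subsection{The first step---the off-diagonal blocks}
This step needs no restriction on the size of the perturbation.

\begin{tm}\label{tm:step1}
Let $\lambda_k<\lambda_{k+1}$. Then $s(P_{12}^*-P_{21})\pw p$, and for every energy matrix $G$
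\[
s\big((P_G)_{21}\big)\pw\gamma u,\qquad s\big((P_G)_{12}\big)\pw v/\gamma .
\]
\end{tm}

\begin{proof}
Define $\cR Z=\Lambda_2^{-1/2}Z\Lambda_1^{1/2}$ on $\C^{(n-k)\times k}$. By Lemma \ref{lem:calc},
$s(Z)\pw x\in\cK$ implies $s(\cR Z)\pw rx$. In particular $\cR$ is a strict contraction. Put
$Y=(P_H)_{21}$ and $B=P_{12}^*$. Then $P_{21}=\cR Y$ and $((P_H)_{12})^*=\cR B$, so that
\[
Y-\cR B=E:=(P_H-P_H^*)_{21},\qquad B-\cR Y=F:=(P^*-P)_{21}.
\]
Lemma \ref{lem:wiel}, with $N=H$ and with $N=M=I$, gives $s(E)\pw q$ and $s(F)\pw p$. The latter is
the first claim. Solving the system we get
\[
Y=\sum_{i\ge0}\cR^{2i}(E+\cR F),\qquad B=\sum_{i\ge0}\cR^{2i}(F+\cR E),
\]
and therefore
\[
s(Y)\pw\frac{q+rp}{1-r^2}=\frac ur,\qquad s(B)\pw\frac{p+rq}{1-r^2}=v .
\]
Finally,
\[
(P_G)_{21}=(G_2\Lambda_2^{-1})^{1/2}\,Y\,(\Lambda_1G_1^{-1})^{1/2},\qquad
((P_G)_{12})^*=G_2^{-1/2}BG_1^{1/2},
\]
and the other two claims follow from \eqref{eq:gamma} and Lemma \ref{lem:calc}.
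\end{proof}

\subsection{The second step---the diagonal blocks}

\begin{tm}\label{tm:step2}
Assume \eqref{eq:gap}. Then $P_{11}$ and $I-P_{22}$ are invertible, and
\begin{equation}\label{eq:catalan}
P_{11}^{-1}=C(P_{12}P_{21}),\qquad (I-P_{22})^{-1}=C(P_{21}P_{12}).
\end{equation}
The same identities hold for the blocks of $P_G$, for every energy matrix $G$.
\end{tm}

\begin{proof}
Let $W=P_{12}P_{21}$. By Theorem \ref{tm:step1} and Lemma \ref{lem:scalar},
$\|W\|_2\le u_1v_1<1/4$. From $P^2=P$ we get $P_{11}-P_{11}^2=W$. So every eigenvalue $\mu$ of
$P_{11}$ satisfies $|\mu(1-\mu)|<1/4$, which excludes $\operatorname{Re}\mu=1/2$.

Consider the pairs $H_t=H+t\,\delta H$, $M_t=M+t\,\delta M$ for $0\le t\le1$. Each of them satisfies
\eqref{eq:gap}, because $(1-t+th_1)/(1-t+th_n)\le h_1/h_n$ and likewise for the $m_i$. By Lemma
\ref{lem:scalar}, the $k$ smallest eigenvalues of $M_t^{-1}H_t$ stay separated from the others. Their
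spectral projection $P(t)$ is therefore continuous in $t$. The preceding paragraph applies to each
$P(t)$, and $P(0)_{11}=I$. Hence all eigenvalues of $P_{11}=P(1)_{11}$ have real part greater than
$1/2$.

Thus $2P_{11}-I$ is a square root of $I-4W$ with spectrum in the open right half-plane. There is
only one such root, the principal one, and it is given by the binomial series. So
$P_{11}=\frac12(I+\sqrt{I-4W})=C(W)^{-1}$. The same argument applies to $I-P_{22}$, since
$(I-P_{22})-(I-P_{22})^2=P_{21}P_{12}$ and $P(0)_{22}=0$. The identities \eqref{eq:catalan} are
preserved by block diagonal similarities, which proves the last claim.
\end{proof}

\subsection{The main result}

\begin{tm}\label{tm:main}
Fix a positive definite pair $(H,M)$, an index $1\le k<n$, and positive numbers
$h_1\ge\dots\ge h_n$ and $m_1\ge\dots\ge m_n$. Call a positive definite pair $(\wtd H,\wtd M)$
admissible if these numbers are the eigenvalues of $H^{-1}\wtd H$ and $M^{-1}\wtd M$. Let $\cX_1$ and
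$\wtd\cX_1$ belong to the $k$ smallest eigenvalues, and $\cX_2$ and $\wtd\cX_2$ to the others.
\begin{enumerate}
\item[(a)] Assume \eqref{eq:gap}. Let $u,v$ be given by \eqref{eq:pqr} and \eqref{eq:uv}, and let
$w=2/(1+\sqrt{1-4uv})$. Then for every admissible pair and every energy matrix $G$
\begin{align}
\sin\theta_M(\cX_1,\wtd\cX_1)&\pw\frac{uw}{\sqrt{1+u^2w^2}},\label{eq:sin}\\
\tan\theta_G(\cX_1,\wtd\cX_1)&\pw\gamma uw,\label{eq:tan1}\\
\tan\theta_G(\cX_2,\wtd\cX_2)&\pw vw/\gamma.\label{eq:tan2}
\end{align}
\item[(b)] Assume \eqref{eq:gap}. There is an admissible pair for which the two sides of each of
\eqref{eq:sin}--\eqref{eq:tan2} are equal vectors, for all $G$ at once. In particular,
\eqref{eq:intro} holds for every unitarily invariant norm.
\item[(c)] If \eqref{eq:gap} fails, there is an admissible pair for which the largest angle between
$\cX_1$ and $\wtd\cX_1$ is $\pi/2$ for all $G$. (If $\tilde\lambda_k=\tilde\lambda_{k+1}$, this refers
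to a suitable choice of $\wtd\cX_1$.)
\end{enumerate}
\end{tm}

\begin{proof}
\emph{The tangents.} By Theorem \ref{tm:step2} the first block column of $P_G$ has rank $k$, so it
is a basis of $G^{1/2}\wtd\cX_1$. Also $G^{1/2}\cX_1=\cX_1$. By \eqref{eq:angles} and
\eqref{eq:catalan},
\[
\tan\theta_G(\cX_1,\wtd\cX_1)=s\Big((P_G)_{21}\,C\big((P_G)_{12}(P_G)_{21}\big)\Big).
\]
Theorem \ref{tm:step1} and Lemma \ref{lem:calc} give first $s((P_G)_{12}(P_G)_{21})\pw uv$ and then
\eqref{eq:tan1}. In the same way, the second block column of $I-P_G$ is a basis of
$G^{1/2}\wtd\cX_2$, and
\[
\tan\theta_G(\cX_2,\wtd\cX_2)=s\Big((P_G)_{12}\,C\big((P_G)_{21}(P_G)_{12}\big)\Big)\pw vw/\gamma .
\]

\emph{The sines.} The sine is a concave function of the tangent, so \eqref{eq:sin} needs its own
argument. Put
\[
A=P_{21},\qquad F=P_{12}^*-P_{21},\qquad W=P_{12}P_{21}=A^*A+F^*A,\qquad Q=I-P_{11}.
\]
Then $Q=W+Q^2$ because $P^2=P$, and $Q=WC(W)$ by \eqref{eq:catalan}. Hence
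\[
s(A)\pw u,\qquad s(F)\pw p,\qquad s(Q)\pw y:=uvw .
\]
Note that $y=1-1/w$ and $y=uv+y^2$. For the Gram matrix $\Gamma=P_{11}^*P_{11}+A^*A$ we compute
\begin{align*}
I-\Gamma&=Q+Q^*-Q^*Q-A^*A\\
&=W+W^*-A^*A+Q^2+(Q^*)^2-Q^*Q\\
&=D-(Q-Q^*)^*(Q-Q^*),
\end{align*}
where $D=A^*A+F^*A+A^*F+QQ^*$ is Hermitian. By Lemma \ref{lem:calc},
$s(D)\pw d:=u^2+2pu+y^2\in\cK$. Using $p=v-u$ and $uv=y-y^2$ we find
\[
1-d=(1-y)^2+u^2=w^{-2}+u^2>0 .
\]
So $\|D\|_2\le d_1<1$ and $\Gamma\ge I-D>0$. It follows that
$A\Gamma^{-1}A^*\le A(I-D)^{-1}A^*$. The series of $(1-z)^{-1/2}$ has nonnegative coefficients.
Thus \eqref{eq:angles}, the monotonicity of eigenvalues and Lemma \ref{lem:calc} give
\[
\sin\theta_M(\cX_1,\wtd\cX_1)=s(A\Gamma^{-1/2})\le s\big(A(I-D)^{-1/2}\big)
\pw\frac{u}{\sqrt{1-d}}=\frac{uw}{\sqrt{1+u^2w^2}} .
\]
This proves (a).

\emph{The extremal pair.} We take $\wtd H$ and $\wtd M$ block diagonal with respect to the $\ell$
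planes $\operatorname{span}\{e_{k+1-j},e_{k+j}\}$ and the remaining $n-2\ell$ coordinate axes. On the
axes we multiply the diagonal entries of $H$ and $M$ by the numbers $h_i$ and $m_i$ with
$\ell<i\le n-\ell$, in any order. In the $j$-th plane consider the basis
\[
\xi=(1,\;u_jw_j)^T,\qquad \zeta=(-v_jw_j,\;1)^T .
\]
By \eqref{eq:ident}, $\xi^*\zeta=-p_jw_j$ and $\det[\xi\ \zeta]=w_j$. So the cosine of the $M$-angle
between $\xi$ and $\zeta$ has the modulus
\[
c=\frac{p_j}{\sqrt{1+p_j^2}}=\frac{m_j-m_{j'}}{m_j+m_{j'}} .
\]
Let $\bar m=2m_jm_{j'}/(m_j+m_{j'})$ and define $\wtd M$ on the plane by
\[
\xi^*\wtd M\zeta=0,\qquad \xi^*\wtd M\xi=\bar m\,\xi^*M\xi,\qquad
\zeta^*\wtd M\zeta=\bar m\,\zeta^*M\zeta .
\]
On the plane, $M^{-1}\wtd M$ has the eigenvalues $\bar m/(1\mp c)$, which are $m_j$ and $m_{j'}$.

The vectors $H^{1/2}\xi$ and $H^{1/2}\zeta$ are positive multiples of $(1,\,u_jw_j/r_j)^T$ and
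$(-r_jv_jw_j,\,1)^T$. By \eqref{eq:ident}, these two have the scalar product $q_jw_j$ and the
determinant $w_j$. So the cosine of the $H$-angle between $\xi$ and $\zeta$ is
$(h_j-h_{j'})/(h_j+h_{j'})$. Define $\wtd H$ from $H$ in the same way, with the factor
$\bar h=2h_jh_{j'}/(h_j+h_{j'})$. Then $H^{-1}\wtd H$ has the eigenvalues $h_j$ and $h_{j'}$ on the
plane. The resulting pair is admissible.

Since $\xi$ and $\zeta$ are orthogonal for both $\wtd H$ and $\wtd M$, they are eigenvectors of the
new pair. Their eigenvalues are $\bar h/\bar m$ times their Rayleigh quotients for $(H,M)$. The
Rayleigh quotient of $(x_1,x_2)^T$ increases strictly with $|x_2|/|x_1|\in[0,\infty]$, and
$u_jv_jw_j^2=w_j-1<1$. So $\xi$ has the smaller eigenvalue. By the minimax principle in the plane,
this eigenvalue is at most $\lambda_kh_1/m_n$, and that of $\zeta$ is at least
$\lambda_{k+1}h_n/m_1$. The same two bounds hold for the remaining axes $e_i$ with $i\le k$ and with
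$i>k$, respectively. By \eqref{eq:gap}, $\wtd\cX_1$ is spanned by the vectors $\xi$ and the remaining
axes with $i\le k$, and $\wtd\cX_2$ by the other eigenvectors.

Finally, $G^{1/2}\xi$ and $G^{1/2}\zeta$ are multiples of $(1,\,\gamma_ju_jw_j)^T$ and
$(-v_jw_j/\gamma_j,\,1)^T$. The planes are mutually orthogonal, and $\gamma uw$ and $vw/\gamma$ lie in
$\cK$. This gives equality in \eqref{eq:tan1} and \eqref{eq:tan2}, and for $G=M$ also in
\eqref{eq:sin}. So (b) is proved.

\emph{Failure of the gap condition.} Take $\wtd H$ and $\wtd M$ diagonal. Multiply the $k$-th
diagonal entries of $H$ and $M$ by $h_1$ and $m_n$, the $(k+1)$-st by $h_n$ and $m_1$, and the others
by the remaining numbers. If \eqref{eq:gap} fails, the new eigenvalue of $e_{k+1}$ does not exceed that
of $e_k$, so we may list $e_{k+1}$ before $e_k$. Then $\wtd\cX_1$ is a coordinate subspace different
from $\cX_1$. It contains some $e_i$ with $i>k$, and this vector is $G$-orthogonal to $\cX_1$.
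\end{proof}

Often only bounds for $\eta_H$ and $\eta_M$ are known. The answer then has the following form.

\begin{ko}\label{ko:eta}
Let $\varepsilon_H,\varepsilon_M\in[0,1)$ satisfy
$\frac{(1+\varepsilon_H)(1+\varepsilon_M)}{(1-\varepsilon_H)(1-\varepsilon_M)}
<\frac{\lambda_{k+1}}{\lambda_k}$, and put
\[
\vartheta^{\pm}=\frac12\arcsin\bigg(\frac{1+r^2}{1-r^2}\,\varepsilon_M
+\frac{2r}{1-r^2}\,\varepsilon_H\sqrt{\frac{1-\varepsilon_M^2}{1-\varepsilon_H^2}}\;\bigg)
\pm\frac12\arcsin\varepsilon_M .
\]
Then for every unitarily invariant norm
\[
\max\|\sin\Theta_M(\cX_1,\wtd\cX_1)\|=\|\diag\sin\vartheta^-\|,\qquad
\max\|\tan\Theta_M(\cX_2,\wtd\cX_2)\|=\|\diag\tan\vartheta^+\|,
\]
where the maxima are taken over all pairs with $\eta_H\le\varepsilon_H$ and
$\eta_M\le\varepsilon_M$.
\end{ko}

\begin{proof}
All these pairs satisfy \eqref{eq:gap}, $p_j\le\varepsilon_M/\sqrt{1-\varepsilon_M^2}$ and
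$q_j\le\varepsilon_H/\sqrt{1-\varepsilon_H^2}$. Equality holds for all $j$ if
$m_j,m_{j'}=1\pm\varepsilon_M$ and $h_j,h_{j'}=1\pm\varepsilon_H$. The entries of $uw$ and $vw$
increase with those of $p$ and $q$. By Theorem \ref{tm:main}, the maxima therefore belong to these
extreme data, with the angles $\vartheta^-=\arctan(uw)$ and $\vartheta^+=\arctan(vw)$. From
\eqref{eq:ident} we get $\tan(\vartheta^+-\vartheta^-)=p$ and
$(1+u^2w^2)(1+v^2w^2)=w^2(1+p^2)$. Hence
\[
\vartheta^+-\vartheta^-=\arcsin\varepsilon_M,\qquad
\sin(\vartheta^++\vartheta^-)=(u+v)\sqrt{1-\varepsilon_M^2}.
\]
Since $uvw^2<1$, we have $\vartheta^++\vartheta^-<\pi/2$, and the formula follows.
\end{proof}

\begin{rem}
Exchanging $H$ and $M$ turns \eqref{eq:sin} into an attained bound for
$\sin\theta_H(\cX_2,\wtd\cX_2)$. For $G=M$, however, the tangents in \eqref{eq:tan2} cannot be
replaced by sines. Take $k=2$, $\wtd H=H=\diag(1,1,\kappa,\kappa)$, $M=I$ and $(m_i)=(4,2,2,1)$. As
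$\kappa\to\infty$ we have $u\to0$ and $v\to p$, so for the extremal pair
$\sin\theta_M(\cX_2,\wtd\cX_2)\to(3/5,0)$. The same construction with the numbers $4,2$ in one plane
and $2,1$ in the other gives the limit $(1/3,1/3)$, which has the larger sum.
\end{rem}

\begin{rem}
Let \eqref{eq:gap} hold at two indices $k_0<k$, and consider the cluster
$\lambda_{k_0+1},\dots,\lambda_k$. The sines of the $M$-angles between its eigenspace and the
perturbed one are the singular values of the matrix formed by the first $k_0$ and the last $n-k$ rows of an
orthonormal basis of the perturbed eigenspace. That space lies in $\wtd\cX_1$ for the index $k$ and
in $\wtd\cX_2$ for the index $k_0$. So $\|\sin\Theta_M\|$ is at most the sum of the norm bounds given by
\eqref{eq:sin} at $k$ and by \eqref{eq:tan2} at $k_0$ with $G=M$. We do not claim that this sum is
attained.
\end{rem}

\subsubsection{Replacing the gap condition by a spectral dichotomy}\label{sec:mixed}
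Theorem \ref{tm:main}(c) shows that without \eqref{eq:gap} further information is needed, such as the
dichotomy used in \cite{GTV}. In this subsection the columns of $X$ and $\wtd X$ may be in any order.
The proof below uses one Sylvester equation for both perturbations, as is also done in \cite{BLMT}.
No attainment is claimed here.

\begin{tm}\label{tm:mixed}
Assume that the spectrum of $\wtd\Lambda_1$ lies strictly below, or strictly above, that of
$\Lambda_2$. Let $\alpha_j$ be the $j$-th largest eigenvalue of the lower of these two blocks, let
$\beta_j$ be the $j$-th smallest eigenvalue of the upper one, and put
$\rho_j=\sqrt{\alpha_j/\beta_j}$. Let $\psi_N=s(N^{-1/2}\delta N\wtd N^{-1/2})$ for $N=H,M$. Then
\[
\sin\theta_M(\cX_1,\wtd\cX_1)\pw\sqrt{m_1}\;\frac{\rho\,\psi_H+\chi\,\psi_M}{1-\rho^2},
\]
where $\chi=\rho^2$ if $\wtd\Lambda_1$ is the lower block and $\chi=1$ otherwise.
\end{tm}

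\begin{proof}
Let $Z=X_2^*M\wtd X_1$. Multiplying $\wtd H\wtd X_1=\wtd M\wtd X_1\wtd\Lambda_1$ by $X_2^*$ gives
\[
\Lambda_2Z-Z\wtd\Lambda_1=\Lambda_2^{1/2}E\wtd\Lambda_1^{1/2}+F\wtd\Lambda_1,
\]
where $E=-\Lambda_2^{-1/2}X_2^*\,\delta H\,\wtd X_1\wtd\Lambda_1^{-1/2}$ and
$F=X_2^*\,\delta M\,\wtd X_1$. The matrices $H^{1/2}X_2\Lambda_2^{-1/2}$,
$\wtd H^{1/2}\wtd X_1\wtd\Lambda_1^{-1/2}$, $M^{1/2}X_2$ and $\wtd M^{1/2}\wtd X_1$ have orthonormal
columns. Hence $s(E)\le\psi_H$ and $s(F)\le\psi_M$.

If $\wtd\Lambda_1$ is the lower block, put $\cR Z=\Lambda_2^{-1/2}Z\wtd\Lambda_1^{1/2}$; the equation
becomes $Z-\cR^2Z=\cR E+\cR^2F$. Otherwise put $\cR Z=\Lambda_2^{1/2}Z\wtd\Lambda_1^{-1/2}$; it becomes
$Z-\cR^2Z=-\cR E-F$. Summing the geometric series as in Theorem \ref{tm:step1}, we get
$s(Z)\pw(\rho\psi_H+\chi\psi_M)/(1-\rho^2)$. By \eqref{eq:angles} the vector of sines is
$s(Z(\wtd X_1^*M\wtd X_1)^{-1/2})$, and $\wtd M\le m_1M$ gives $\wtd X_1^*M\wtd X_1\ge m_1^{-1}I$.
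\end{proof}

To compare with \eqref{eq:GTV}, suppose that the dichotomy holds in both of the steps
$(H,M)\to(\wtd H,M)\to(\wtd H,\wtd M)$ used in \cite{GTV}. Apply Theorem \ref{tm:mixed} to each step
and use the triangle inequality for $\|\sin\Theta_M\|$. In the first step $m_1=1$ and
$\rho_1/(1-\rho_1^2)=1/\RelGap$. In the second, $m_1\le1+\eta_M$ and $1-\rho_1^2=\RelGap_\infty$. So
for any value of $\eta_M$
\[
\|\sin\Theta_M(\cX_1,\wtd\cX_1)\|\le\frac{\Psi_H}{\RelGap}
+\chi_1\sqrt{1+\eta_M}\,\frac{\Psi_M}{\RelGap_\infty},
\]
where $\chi_1\le1$ comes from the second step. This implies \eqref{eq:GTV}, because
$(1+\eta_M)(1-2\eta_M)\le1-\eta_M$.

\section{Examples}

\subsection{The choice of the energy norm}
In \cite[Remark 4.1]{GTV} it is asked which combination of $H$ and $M$ gives an optimal scalar
product, with the criterion left open. We take the worst-case rotation as the criterion. Since
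$1\le\gamma\le1/r$, Theorem \ref{tm:main} shows that under \eqref{eq:gap} the worst case of
$\|\tan\Theta_G\|$ is smallest at $G=M$ for $\cX_1$, and at $G=H$ for $\cX_2$. If both subspaces
matter, the best choice lies in between.

\begin{ko}
Assume \eqref{eq:gap} and $(p_1,q_1)\ne(0,0)$. For an energy matrix $G$, let $\omega(G)$ be the
maximum of $\|\Theta_G(\cX_i,\wtd\cX_i)\|_2$ over $i=1,2$ and over all admissible pairs. Then
\[
\min_G\omega(G)=\tfrac12\arcsin\big(2\sqrt{u_1v_1}\big)<\tfrac\pi4,
\]
and the minimizers are the positive multiples of $p_1H+q_1\sqrt{\lambda_k\lambda_{k+1}}\,M$.
\end{ko}

\begin{proof}
By Theorem \ref{tm:main}, $\tan\omega(G)=w_1\max\{\gamma_1u_1,v_1/\gamma_1\}\ge w_1\sqrt{u_1v_1}$, with
equality exactly when $\gamma_1^2=v_1/u_1$. The stated matrix satisfies this equation by
\eqref{eq:uv}, and $\gamma_1$ is strictly increasing in $\sigma/\tau\in[0,\infty]$. At the minimum,
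\eqref{eq:ident} gives $\tan^2\omega=w_1-1<1$ and $\sin2\omega=2\sqrt{u_1v_1}$.
\end{proof}

\subsection{Two model problems}

\begin{ex}[The effect of the individual gaps]\label{ex:string}
Let $n=2k$, $\lambda_i=i^2$, $\wtd M=M$ and $\eta_H\le\varepsilon$. By Corollary \ref{ko:eta},
\[
\lim_{\varepsilon\to0}\frac{\sin\vartheta_j^-}{\varepsilon}
=\frac{r_j}{1-r_j^2}=\frac{(2k+1)^2-(2j-1)^2}{4(2k+1)(2j-1)} .
\]
For the extremal perturbation, the right side of \eqref{eq:GTV} divided by $\varepsilon$ tends to
$\|I_{2k}\|\,k(k+1)/(2k+1)$. For $k\to\infty$ these first order coefficients behave as follows.
\[
\begin{array}{l|ccc}
&\text{spectral norm}&\text{Frobenius norm}&\text{trace norm}\\ \hline
\text{exact maximum}&k/2&\pi k/\sqrt{32}&\frac14k\log k\\
\text{bound \eqref{eq:GTV}}&k/2&k^{3/2}/\sqrt2&k^2
\end{array}
\]
\end{ex}

\begin{ex}[Mass lumping]
For linear finite elements on a triangle $T$, the local mass matrix has the eigenvalues $|T|/3$,
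$|T|/12$, $|T|/12$, and its lumped version is $(|T|/3)I$. So the assembled mass matrix $M$ and its
lumped version $M_{\rm L}$ satisfy $M\le M_{\rm L}\le4M$. The best scaling, $\wtd M=\frac25M_{\rm L}$,
gives only $\eta_M\le3/5$, which is not enough for \eqref{eq:GTV}. Corollary \ref{ko:eta} with
$\wtd H=H$ applies as soon as $\kappa=\lambda_{k+1}/\lambda_k>4$. It shows that lumping turns $\cX_1$
by an $M$-angle of at most
\[
\frac12\arcsin\Big(\frac35\cdot\frac{\kappa+1}{\kappa-1}\Big)-\frac12\arcsin\frac35
=\frac{3}{4\kappa}+O(\kappa^{-2}).
\]
\end{ex}

\end{document}
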